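# A SCHUR METHOD FOR LOW-RANK APPROXIMATION THAT PRESERVES DISPLACEMENT RANK

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix $H$ with $d$ singular values larger than $\varepsilon$ has many approximants $\hat H$ of rank $d$ with $\|H-\hat H\|\le\varepsilon$, and van der Veen has parametrized them. We show that this set is rich enough to preserve displacement structure, with no loss in rank or accuracy. Suppose that $AH+HB^*$ has rank $r$, where $A+A^*$ and $B+B^*$ are positive semidefinite. Then $\hat H$ can be chosen such that the error has displacement rank at most $r$. Hence $\hat H$ has displacement rank at most $2r$, however large $d$ is. Both bounds are sharp, and the condition on $A$ and $B$ cannot be omitted. If moreover $A$ and $B$ have no imaginary eigenvalues and $\varepsilon>0$ is not a singular value, we parametrize all such approximants that have error below $\varepsilon$ and are generated by shifts in the right half-plane. For such $A,B$ and $r=1$, it follows that $d$ steps of the ADI iteration can come arbitrarily close to the optimal rank $d$ error. The existence theorem also holds for the displacement $H-AHB$ with $\|A\|\,\|B\|\le1$, which covers Toeplitz-like matrices.

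**Key words.** matrix approximation, displacement rank, Schur algorithm, ADI iteration.

**AMS subject classifications.** primary 47A58, secondary 15A24, 15A60, 47A57.

## 1. Introduction

Let $H\in\mathbf C^{m\times n}$ have $d$ singular values larger than a tolerance $\varepsilon\ge0$. Two square matrices $A$ and $B$ define a displacement operator
$$\nabla X=AX+XB^*,$$
and $r=\operatorname{rank}\nabla H$ is the displacement rank of $H$. Our problem is to find a matrix $\hat H$ such that
$$
\begin{array}{ll}
(a)&\|H-\hat H\|\le\varepsilon,\\
(b)&\operatorname{rank}\hat H=d,\\
(c)&\operatorname{rank}\nabla(H-\hat H)\le r,
\end{array}\tag{1}
$$
where $\|\cdot\|$ is the 2-norm. No rank below $d$ is compatible with $(a)$. Condition $(c)$ asks that the error be as structured as $H$, and it implies $\operatorname{rank}\nabla\hat H\le2r$. When $\nabla$ is invertible, $\hat H$ is then specified by $2r(m+n)$ numbers, whereas a rank $d$ factorization takes $d(m+n)$.

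Van der Veen [1, theorems 3.2 and 3.3] constructed a solution of $(a)$ and $(b)$ from a hyperbolic QR factorization and parametrized all solutions, assuming that $\varepsilon$ is not a singular value. That theory does not address $(c)$. The truncated singular value decomposition (SVD) can violate $(c)$ badly: the Hilbert matrix has $r=1$, but its truncations have displacement rank $2d$ (section 5).

Call $A$ *accretive* if $A+A^*\ge0$. Our main result, theorem 3.3, is that

> *if $A$ and $B$ are accretive, then problem (1) has a solution for every $H$ and every $\varepsilon\ge0$.*

The value $\varepsilon=\sigma_{d+1}(H)$ is allowed, so that one of the *best* rank $d$ approximants is structured. For $A=B=0$, condition $(c)$ is void and we are back at the problem of [1].

The result carries over to $AH-HB$ with $A,B$ both Hermitian or both unitary, and to $H-AHB$ with $\|A\|\,\|B\|\le1$. For instance, every Toeplitz matrix has a best rank $d$ approximant of displacement rank at most 4. If the accretive matrices $A,B$ have no imaginary eigenvalues, we also obtain a structured counterpart of the parametrization in [1] (theorem 3.5). Under the same assumption, we obtain an exact formula for the singular values of $H$ in terms of elementary Schur steps (theorem 4.1).

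**Connections.** The theory of $(a)$ and $(b)$ has since been extended to approximants with prescribed left and right factors [2, 3] and supplied with a stable updating algorithm [4]. These works do not consider displacement structure.

The model for our result is the theorem of Adamjan, Arov and Krein [5], by which an infinite Hankel matrix has an optimal approximant that is again Hankel. That theorem and its abstract versions [6, 7] concern exact intertwining relations, which is displacement rank zero. For finite Hankel or Toeplitz matrices, the optimal error is in general not attained within the class [8]. For positive semidefinite matrices of these two types, Kapralov et al. [9, 10] construct approximants within the class, at the price of logarithmic factors in the rank and an error term proportional to the norm of $H$. We keep a weaker structure, but we keep the optimal rank and error and need no definiteness of $H$.

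For matrices of low displacement rank, Beckermann and Townsend [11] bound the singular values by Zolotarev numbers. The underlying approximants are those of the alternating direction implicit (ADI) iteration [12]. They satisfy $(c)$, and Gilles and Wilber [13] note that for Cauchy-like matrices with $r=1$ they are often nearly best in practice. Corollary 4.2 shows that, under our assumptions, the right shifts lose nothing at all. Optimality of interpolation is known in related settings: for totally positive kernels [14], for widths of Hardy classes [15], and for the Cauchy kernel in a relative maximum norm [16]. The symmetric case $B=A$, $H\ge0$ of corollary 4.2 is close to [7, 15], and we claim no novelty for it.

Several ideas in the proofs are borrowed. Invariant subspaces in an indefinite inner product were used for Hankel approximation by Ball and Helton [6] and by Treil and Volberg [7]. That Schur complements inherit displacement structure is classical [17]. The form of theorem 3.3 was suggested by the factorization of generalized Nevanlinna functions in [18].

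**Structure of the paper.** Section 2 collects two lemmas on indefinite inner products. Section 3 constructs a central solution of (1) and then gives the parametrization, whose proof is in the appendix. In section 4, the construction is broken down into elementary steps. Section 5 contains the examples that establish sharpness.

**Notation.** We write $X^*$ for the conjugate transpose, $\mathcal R(X)$ for the column span, and $\sigma_1\ge\sigma_2\ge\cdots$ for the singular values, continued by zeros. The number of negative eigenvalues of a Hermitian matrix $K$ is $\nu(K)$. The open right half-plane is $\Pi$, and zero counts as an imaginary number.

## 2. Indefinite inner products

We use two standard facts. If $K$ is Hermitian and invertible, then a subspace on which $x^*Kx\le0$ has dimension at most $\nu(K)$. Secondly, the inertia of a Hermitian matrix is the sum of the inertias of an invertible principal block and its Schur complement.

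The first lemma is a known finite-dimensional version of Pontryagin's invariant subspace theorem. We include the short proof.

LEMMA 2.1. *Let $K$ be Hermitian and invertible with $\nu(K)=d$, and let $XK$ be accretive. Then there are a matrix $U$ of full column rank $d$ and a $d\times d$ matrix $T$ such that*
$$XU=-UT,\qquad U^*K^{-1}U\le0 .$$
*If $X$ has no imaginary eigenvalues, then exactly $d$ of its eigenvalues lie in the left half-plane, and $\mathcal R(U)$ can be taken to be their invariant subspace.*

*Proof.* For $\eta>0$ put $X_\eta=X+\eta K^{-1}$. Then
$$K^{-1}X_\eta+X_\eta^*K^{-1}=K^{-1}(XK+KX^*+2\eta I)K^{-1}>0 .$$
Hence $x^*K^{-1}x$ increases strictly along every nonzero solution of $\dot x=X_\eta x$. This excludes imaginary eigenvalues of $X_\eta$. Letting time tend to $\pm\infty$ shows that the form is negative definite on the stable subspace of $X_\eta$ and positive definite on the antistable subspace. These subspaces are complementary, so the stable one has dimension $d$.

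Take an orthonormal basis $U_\eta$ of it, put $T_\eta=-U_\eta^*X_\eta U_\eta$, and pass to a convergent subsequence as $\eta\to0$. The last statement follows from the continuity of spectral projections. □

The second lemma will couple two subspaces obtained in this way.

LEMMA 2.2. *Let $T=\operatorname{diag}[T_1,T_2]$, and let $R\ge0$ be partitioned accordingly. Suppose that $P_i\ge0$ and $T_i^*P_i+P_iT_i=R_{ii}$ for $i=1,2$. Then there is a matrix $M\ge0$ with diagonal blocks $P_1,P_2$ such that $T^*M+MT=R$.*

*Proof.* Put $R(t)=e^{-tT^*}Re^{-tT}\ge0$. The diagonal blocks of $\int_0^\tau R(t)\,dt$ are
$$P_i-e^{-\tau T_i^*}P_ie^{-\tau T_i}\le P_i .$$
So the trace of $R(t)$ is integrable, and $M_0=\int_0^\infty R(t)\,dt\ge0$ exists, with $(M_0)_{ii}\le P_i$. Integrating $\dot R=-T^*R-RT$ gives
$$T^*M_0+M_0T=R-\lim_{\tau\to\infty}R(\tau).$$
The limit is zero because $R(t)$ is integrable.

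Let $M$ be $M_0$ with its diagonal blocks replaced by $P_1,P_2$. Then $M\ge M_0\ge0$. Since $T$ is block diagonal, the equation for $M$ holds block by block. □

## 3. Approximation theory

### 3.1. Approximants as Schur complements

Until stated otherwise, we assume that $\varepsilon>0$ is not a singular value of $H$ and that $d\ge1$, and we scale $H$ so that $\varepsilon=1$. Write
$$\nabla H=GF^*,\qquad G:m\times r,\quad F:n\times r .$$
The generators $G,F$ need not have full column rank. If $r=0$, the terms containing them are absent.

Put $K_1=I-HH^*$, $K_2=I-H^*H$ and $N=-H^*K_1^{-1}=-K_2^{-1}H^*$. Then
$$
K:=\begin{bmatrix}I&H\\H^*&I\end{bmatrix},\qquad
K^{-1}=\begin{bmatrix}K_1^{-1}&N^*\\N&K_2^{-1}\end{bmatrix}.\tag{2}
$$
Apart from eigenvalues equal to 1, the eigenvalues of $K$ are $1\pm\sigma_i$. Thus $\nu(K)=d$.

Every matrix of rank $d$ can be written as $\hat H=UC^{-1}V^*$, with $U:m\times d$, $V:n\times d$ and $C:d\times d$. With any triple $U,V,C$ of these sizes we associate
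$$
W=\begin{bmatrix}U&0\\0&V\end{bmatrix},\qquad
\Omega=\begin{bmatrix}0&C^*\\C&0\end{bmatrix},\qquad
Q=W^*K^{-1}W,\qquad M=\Omega-Q .\tag{3}
$$
The next lemma describes the solution set of [1] in a form that treats rows and columns alike.

LEMMA 3.1. *Let $U$ and $V$ have full column rank $d$. Then $M\ge0$ if and only if $C$ is invertible and $\|H-UC^{-1}V^*\|\le1$. The equivalence also holds with both inequalities strict.*

*Proof.* Suppose that $M\ge0$ and $Cx=0$ with $x\ne0$. The form of $\Omega$ vanishes on the $(d+1)$-dimensional space $\mathbf Cx\oplus\mathbf C^d$. So the form of $K^{-1}$ is nonpositive on the image of this space under the injective map $W$. This contradicts $\nu(K^{-1})=d$.

Now let $C$ be invertible, and put $E=H-UC^{-1}V^*$. In the matrix
$$\begin{bmatrix}K&W\\W^*&\Omega\end{bmatrix},$$
the Schur complement of $K$ is $M$, and that of $\Omega$ is $\left[\begin{smallmatrix}I&E\\E^*&I\end{smallmatrix}\right]$. Both $K$ and $\Omega$ are invertible with $d$ negative eigenvalues. Hence the two complements have the same number of negative eigenvalues and the same number of zero eigenvalues. □

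Condition $(c)$ is governed by three Sylvester equations,
$$
AU+UT_1=G\alpha,\qquad BV+VT_2=F\beta,\qquad T_2^*C+CT_1=\beta^*\alpha ,\tag{4}
$$
where $\alpha,\beta:r\times d$ and $T_1,T_2:d\times d$. We call the pairs $(\alpha,T_1)$ and $(\beta,T_2)$ *shift data*, and the eigenvalues of $T_1,T_2$ *shifts*.

LEMMA 3.2. *Let $A,B$ be arbitrary, let $C$ be invertible, and put $E=H-UC^{-1}V^*$. If (4) holds, then*
$$
\nabla E=G'F'^*,\qquad G'=G-UC^{-1}\beta^*,\quad F'=F-VC^{-*}\alpha^* .\tag{5}
$$
*Conversely, if $\operatorname{rank}\nabla E\le r$ and both $[U\;\;G]$ and $[V\;\;F]$ have full column rank, then (4) holds for some shift data.*

*Proof.* Substituting the first two equations of (4) into $\nabla E=GF^*-AUC^{-1}V^*-UC^{-1}(BV)^*$ gives
$$
\nabla E=G'F'^*+UC^{-1}\,(T_2^*C+CT_1-\beta^*\alpha)\,C^{-1}V^* .\tag{6}
$$
This proves (5).

For the converse, let $P_U,P_V$ be the orthogonal projections onto $\mathcal R(U)^\perp$ and $\mathcal R(V)^\perp$. The matrix $P_U(\nabla E)P_V=(P_UG)(P_VF)^*$ has rank $r$, so $\mathcal R(P_U\nabla E)=\mathcal R(P_UG)$. Since
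$$P_U\nabla E=P_UGF^*-P_UAUC^{-1}V^*,$$
it follows that $P_UAU=P_UG\alpha$ for some $\alpha$. This is the first equation of (4), and the second follows by symmetry. Finally, $[U\;\;G']$ and $[V\;\;F']$ have full column rank, so the ranks of the two terms in (6) add. The first has rank $r$, so the second vanishes. □

It remains to satisfy $M\ge0$ and (4) simultaneously. Put
$$
\mathcal A=\begin{bmatrix}A&0\\0&B\end{bmatrix},\quad
\mathcal G=\begin{bmatrix}G&0\\0&F\end{bmatrix},\quad
J=\begin{bmatrix}0&I_r\\I_r&0\end{bmatrix},\quad D=\mathcal A+\mathcal A^* .
$$
The equation $\nabla H=GF^*$ becomes
$$\mathcal AK+K\mathcal A^*=D+\mathcal GJ\mathcal G^* .\tag{7}$$
With $T=\operatorname{diag}[T_1,T_2]$ and $\Lambda=\operatorname{diag}[\alpha,\beta]$, the equations (4) become
$$(a)\quad\mathcal AW+WT=\mathcal G\Lambda,\qquad\qquad(b)\quad T^*\Omega+\Omega T=\Lambda^*J\Lambda .\tag{8}$$

Let $W,T,\Lambda$ be any matrices that satisfy $(8a)$, and put $Y=K^{-1}W$, $Q=W^*Y$ and $Z=\mathcal G^*Y-J\Lambda$. Multiply (7) by $Y^*$ on the left and $Y$ on the right, and use $Y^*\mathcal AW=Y^*\mathcal G\Lambda-QT$. Completing the square gives
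$$\Lambda^*J\Lambda-T^*Q-QT\;=\;Y^*DY+Z^*JZ\;=:\;R .\tag{9}$$
Consequently, given $(8a)$, equation $(8b)$ is equivalent to
$$T^*M+MT=R .\tag{10}$$

### 3.2. Central approximant

If $A$ and $B$ are accretive, then $D\ge0$. We will choose the shift data so that $Z^*JZ\ge0$ as well.

THEOREM 3.3. *Let $A:m\times m$ and $B:n\times n$ be accretive, and let $\varepsilon\ge0$. Let $H:m\times n$ have $d$ singular values larger than $\varepsilon$, and put $r=\operatorname{rank}\nabla H$. Then there is a matrix $\hat H$ of rank $d$ such that*
$$\|H-\hat H\|\le\varepsilon,\qquad\operatorname{rank}\nabla(H-\hat H)\le r,\qquad\operatorname{rank}\nabla\hat H\le2r .$$

*Proof.* The last inequality follows from the one before it. If $d=0$, take $\hat H=0$. Otherwise, assume first that $\varepsilon=1$ is not a singular value. Define
$$
\tilde A=A-G(F^*N-G^*K_1^{-1}),\qquad \tilde B=B-F(G^*N^*-F^*K_2^{-1}).\tag{11}
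$$
From $NK_1=-H^*$, $N^*K_2=-H$ and $GF^*=AH+HB^*$, we find
$$\tilde AK_1=A+HB^*H^*+GG^*,\qquad\tilde BK_2=B+H^*A^*H+FF^* .$$
Both matrices are accretive, and $\nu(K_1)=\nu(K_2)=d$. Lemma 2.1 gives $U,V$ of full column rank $d$ and $T_1,T_2$ such that
$$
\begin{aligned}
\tilde AU&=-UT_1,&\qquad P_1&:=-U^*K_1^{-1}U\ge0,\\
\tilde BV&=-VT_2,& P_2&:=-V^*K_2^{-1}V\ge0 .
\end{aligned}
$$
Thus $(8a)$ holds with
$$\alpha=(F^*N-G^*K_1^{-1})U,\qquad\beta=(G^*N^*-F^*K_2^{-1})V .\tag{12}$$
For this choice, the two block rows of $Z$ coincide:
$$
Z=\begin{bmatrix}G^*K_1^{-1}U&G^*N^*V-\beta\\F^*NU-\alpha&F^*K_2^{-1}V\end{bmatrix}
=\begin{bmatrix}I\\I\end{bmatrix}\begin{bmatrix}G^*K_1^{-1}U&F^*K_2^{-1}V\end{bmatrix}.
$$
Hence $Z^*JZ\ge0$, and so $R\ge0$.

The diagonal blocks of $\Lambda^*J\Lambda$ are zero, and those of $Q$ are $-P_1,-P_2$. So the diagonal blocks of (9) read $T_i^*P_i+P_iT_i=R_{ii}$. By lemma 2.2, equation (10) has a solution $M\ge0$ with diagonal blocks $P_1,P_2$. The Hermitian matrix $\Omega:=M+Q$ has zero diagonal blocks and therefore defines a matrix $C$ as in (3).

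By lemma 3.1, $C$ is invertible and $\hat H=UC^{-1}V^*$ satisfies $\|H-\hat H\|\le1$. By (10), equation $(8b)$ holds, and lemma 3.2 gives $\operatorname{rank}\nabla(H-\hat H)\le r$.

Scaling now covers every $\varepsilon>0$ that is not a singular value. In the remaining cases, take $\varepsilon_k\downarrow\varepsilon$ with $\varepsilon<\varepsilon_k<\sigma_d$. The corresponding approximants are bounded, so a subsequence converges to some $\hat H$ with $\|H-\hat H\|\le\varepsilon$. Upper bounds on ranks pass to the limit, and $\operatorname{rank}\hat H\ge d$ because $\sigma_d>\varepsilon$. □

COROLLARY 3.4. *Theorem 3.3 also holds for the following displacement operators:*

*(i) $\nabla X=AX-XB$, where the numerical ranges of $A$ and $B$ lie in opposite closed half-planes bounded by one line;*

*(ii) $\nabla X=X-AXB$, where $\|A\|\,\|B\|\le1$.*

*For $\nabla X=AX+XB^*$ with arbitrary $A,B$, there is a solution of $(1a)$ and $(1b)$ with*
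$$\operatorname{rank}\nabla(H-\hat H)\le r+2\kappa,\qquad\kappa=\nu(A+A^*)+\nu(B+B^*).$$

*Proof.* In case (i), there are scalars $\omega\ne0$ and $c$ such that $A_0=\omega(A-cI)$ and $B_0^*=-\omega(B-cI)$ are accretive. Then $A_0X+XB_0^*=\omega(AX-XB)$.

In case (ii), replace $A,B$ by $\gamma A,\gamma^{-1}B$, with $\gamma\in\mathbf C$ chosen so that both are contractions and neither has eigenvalue 1. The matrices $A_0=(I-A)^{-1}(I+A)$ and $B_0^*=(I+B)(I-B)^{-1}$ are accretive, and
$$A_0X+XB_0^*=2(I-A)^{-1}(X-AXB)(I-B)^{-1}.$$
In both cases, passing to $A_0,B_0$ leaves all displacement ranks unchanged.

For the last statement, make $A$ and $B$ accretive by adding Hermitian matrices whose ranks sum to $\kappa$. This changes each displacement rank by at most $\kappa$. Apply theorem 3.3 and change back. □

Case (i) includes Hermitian $A,B$, and hence Cauchy and Loewner matrices with real nodes, even if the nodes interlace. Case (ii) includes unitary matrices and shift matrices, and hence Toeplitz-like and Hankel-like matrices and their block versions.

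### 3.3. Parametrization of the shift data

In this subsection, $A$ and $B$ are accretive and have no imaginary eigenvalues, and $\varepsilon=1$ is not a singular value. Shift data with all shifts in $\Pi$ then determine $U,V,C$ uniquely through (4). We call such data *admissible* if $C$ is invertible and $\|H-UC^{-1}V^*\|<1$. Admissible data give a solution of (1). A similarity $(\alpha,T_1)\to(\alpha X,X^{-1}T_1X)$ does not change the approximant, and the same is true for $(\beta,T_2)$.

We need some terminology from [19]. A rational matrix function is *stable* if it has no poles in the closed right half-plane or at infinity. Its supremum norm on $\Pi$ is denoted by $\|\cdot\|_\infty$. For stable $\Phi$ and a matrix $T$ with spectrum in $\Pi$, put
$$\Phi[\alpha,T]=\frac1{2\pi i}\oint\Phi(\lambda)\,\alpha\,(\lambda I-T)^{-1}d\lambda ,$$
where the contour lies in $\Pi$ and encloses the spectrum of $T$. A pair $(\alpha,T)$ is *observable* if $\alpha$ annihilates no eigenvector of $T$.

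Suppose that $\Phi$ is square and that $\det\Phi$ has exactly $d$ zeros in $\Pi$, counted with multiplicity. A *null pair* of $\Phi$ is an observable pair $(\alpha,T)$, with $T$ of size $d\times d$ and spectrum in $\Pi$, such that $\Phi[\alpha,T]=0$. It exists and is unique up to similarity [19]. If the zeros are simple, we can take $T$ diagonal with the zeros as entries, and the columns of $\alpha$ are then null vectors of $\Phi$ at these points.

Define the stable functions
$$\Gamma(\lambda)=K^{-1}(\mathcal A+\lambda I)^{-1}\mathcal G,\qquad\Xi(\lambda)=\mathcal G^*\Gamma(\lambda)-J,$$
$$
\Theta_+=\begin{bmatrix}D^{1/2}\,\Gamma\\ \tfrac1{\sqrt2}[I\;\;\,I]\,\Xi\end{bmatrix},\qquad
\Theta_-=\tfrac1{\sqrt2}[I\;\;-I]\,\Xi .\tag{13}
$$

THEOREM 3.5. *Let $A,B$ be accretive without imaginary eigenvalues, and let $\nabla H=GF^*$. Suppose that $H$ has $d\ge1$ singular values larger than 1 and none equal to 1. For a stable rational function $S$ of size $r\times(m+n+r)$ with $\|S\|_\infty<1$, put*
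$$[\Phi_1\;\;\Phi_2]=\Theta_--S\,\Theta_+,\qquad\Phi_1,\Phi_2:r\times r .\tag{14}$$
*Then $\det\Phi_1$ and $\det\Phi_2$ each have exactly $d$ zeros in $\Pi$, and the null pairs $(\alpha,T_1)$ of $\Phi_1$ and $(\beta,T_2)$ of $\Phi_2$ are admissible. All admissible shift data are obtained in this way.*

*Proof.* See the appendix. □

Three comments clarify the scope of this theorem.

1. For $S=0$, the equations $\Phi_1[\alpha,T_1]=0$ and $\Phi_2[\beta,T_2]=0$ are (12). This choice gives the central approximant of theorem 3.3.

2. The unstructured problem is included. Take $A,B,T_1,T_2$ equal to $\frac12I$, and use the redundant generators $G=[I_m\;\;0\;\;0]$ and $F=[H^*\;\;I_n\;\;0]$ with $m+n+d$ columns. Every triple $U,V,C$ satisfies (4) with $\alpha^*=[U^*\;\;0\;\;C^*]$ and $\beta^*=[0\;\;V^*\;\;I]$. So in this case, theorem 3.5 yields all rank $d$ approximants with error less than $\varepsilon$.

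3. In general, the theorem does not list every solution of (1). By lemma 3.2, a solution has shift data whenever $[U\;\;G]$ and $[V\;\;F]$ have full column rank, but its shifts need not lie in $\Pi$.

## 4. Computation of the approximant

Throughout this section, $A$ and $B$ are accretive and have no imaginary eigenvalues.

### 4.1. Central shift data

Suppose that $\varepsilon=1$ is not a singular value. The proof of proposition A.1 shows that $\tilde A$ and $\tilde B$ have no imaginary eigenvalues. The limits in section 2 are then unnecessary, and the construction reads as follows.

1. Form $\tilde A$ and $\tilde B$ from (11).
2. Compute their stable invariant subspaces: $\tilde AU=-UT_1$ and $\tilde BV=-VT_2$.
3. Form $\alpha,\beta$ from (12), and solve the $d\times d$ equation $T_2^*C+CT_1=\beta^*\alpha$.
4. Form $G',F'$ from (5). The approximant is determined by $\nabla\hat H=GF^*-G'F'^*$.

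Step 2 is an eigenvalue problem. So, unlike the method of [1], this procedure is not claimed to be cheaper than an SVD. The gain lies in the structure of the result.

### 4.2. Elementary steps

Let $E$ be a matrix with $\nabla E=GF^*$. Choose shifts $t,s\in\Pi$ and vectors $a,b\in\mathbf C^r$ with $b^*a\ne0$. An *elementary Schur step* is the case $d=1$ of (4) and (5):
$$
\begin{gathered}
u=(A+tI)^{-1}Ga,\qquad v=(B+sI)^{-1}Fb,\qquad c=\frac{b^*a}{t+\bar s},\\
E:=E-uv^*/c,\qquad G:=G-ub^*/c,\qquad F:=F-va^*/\bar c .
\end{gathered}\tag{15}
$$
The rank-one term $uv^*/c$ is computed from the generators alone, by two shifted linear solves.

THEOREM 4.1. *Let $A,B$ be accretive without imaginary eigenvalues. For every $H$ and every $d\ge0$, the infimum of $\|E\|$ over all matrices $E$ obtained from $H$ by at most $d$ elementary Schur steps is $\sigma_{d+1}(H)$.*

*Proof.* Each step subtracts a matrix of rank at most one, so $\|E\|\ge\sigma_{d+1}$.

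Let $\varepsilon>\sigma_{d+1}$ not be a singular value, and let $k\le d$ be the number of singular values above $\varepsilon$. We construct $k$ steps that give $\|E\|<\varepsilon$. For $k=0$ there is nothing to do. Otherwise, theorem 3.5 applied to $H/\varepsilon$ provides admissible shift data of order $k$. Admissibility is an open condition, so after a small perturbation and a similarity we may assume that $T_1,T_2$ are diagonal.

The equations (4), together with $\nabla H=GF^*$, say that
$$
\begin{bmatrix}A&0\\0&T_2^*\end{bmatrix}\begin{bmatrix}H&U\\V^*&C\end{bmatrix}
+\begin{bmatrix}H&U\\V^*&C\end{bmatrix}\begin{bmatrix}B^*&0\\0&T_1\end{bmatrix}
=\begin{bmatrix}G\\\beta^*\end{bmatrix}\begin{bmatrix}F^*&\alpha\end{bmatrix}.
$$
Perform one step of Gaussian elimination on the bordered matrix, with a nonzero entry of $C$ as pivot. Since $T_1,T_2$ are diagonal, formula (5) applies with a border of width one. The Schur complement is therefore a bordered matrix of the same kind, with an invertible corner of order $k-1$. Its leading block and the generators $G,F$ have been updated exactly as in (15). After $k$ such eliminations, what remains is $H-UC^{-1}V^*$. □

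### 4.3. Displacement rank one

For $r=1$, the scalars $a,b$ cancel in (15), and the step subtracts
$$(t+\bar s)(A+tI)^{-1}(\nabla E)(B^*+\bar sI)^{-1}.$$
Since $(A+tI)E(B^*+\bar sI)-(t+\bar s)\nabla E=(A-\bar sI)E(B^*-tI)$, this is the ADI step
$$E\;\mapsto\;(A+tI)^{-1}(A-\bar sI)\;E\;(B^*-tI)(B^*+\bar sI)^{-1}.$$
Theorem 4.1 thus has the following consequence.

COROLLARY 4.2. *Let $A,B$ be accretive without imaginary eigenvalues, and let $AH+HB^*$ have rank one. Then*
$$
\sigma_{d+1}(H)=\inf_f\,\|f(A)\,H\,f(-B^*)^{-1}\|,\qquad f(z)=\prod_{j=1}^k\frac{z-\bar s_j}{z+t_j},\tag{16}
$$
*where the infimum is over $k\le d$ and $s_j,t_j\in\Pi$.*

The inequality $\le$ in (16) is the starting point of the Zolotarev bounds in [11]. The corollary shows that this first step is exact for each individual $H$. After a rotation and translation of the plane, it applies to every equation $AH-HB=gf^*$ with vectors $g,f$ in which $A$ and $B$ have disjoint numerical ranges. Neither matrix has to be normal.

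## 5. Examples

**The truncated SVD destroys the structure.** Let $H=[1/(i+j-1)]$ be the $m\times m$ Hilbert matrix, and let $A=B=\operatorname{diag}[i-\frac12]$. Then $\nabla H$ is the all-ones matrix, so $r=1$.

In a real orthonormal eigenbasis of $H$, the displacement equation reads $A_{ij}=g_ig_j/(\sigma_i+\sigma_j)$ for some vector $g$. Because $A$ is positive definite, the $g_i$ are nonzero and the $\sigma_i$ are distinct. Let $2d\le m$. In this basis, the truncated SVD is $\hat H=\operatorname{diag}[\Sigma_1,0]$, and
$$\nabla\hat H=\begin{bmatrix}*&\Sigma_1A_{12}\\A_{21}\Sigma_1&0\end{bmatrix}.$$
The off-diagonal blocks are diagonally scaled Cauchy matrices of rank $d$. So $\nabla\hat H$ has rank $2d$, the largest value possible for a matrix of rank $d$. Theorem 3.3 achieves the same 2-norm error with displacement rank at most 2.

**The bounds $r$ and $2r$ are sharp.** For any $r\ge1$, take
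$$H=\begin{bmatrix}I_r&\frac12I_r\\\frac12I_r&\frac13I_r\end{bmatrix},\qquad A=B=\begin{bmatrix}\frac12I_r&0\\0&\frac32I_r\end{bmatrix},\qquad\varepsilon=\tfrac12 .$$
The displacement rank is $r$. The singular values are $(4\pm\sqrt{13})/6$, so $d=r$.

Let $\hat H=UV^*$ satisfy $(1a)$ and $(1b)$, where $U,V$ have $r$ columns. Suppose that one of the two $r\times r$ blocks of $U$ is singular. Then some unit vector $x$ supported on that block has $x^*\hat H=0$, whereas $\|x^*H\|\ge\sqrt{13}/6>\varepsilon$. So both blocks of $U$ are invertible, and the same holds for $V$. It follows that both factors in
$$\nabla\hat H=[AU\;\;U]\,[V\;\;BV]^*$$
are invertible. Every approximant therefore has displacement rank $2r$, and every error has displacement rank at least $r$.

**The condition on $A$ and $B$ cannot be omitted.** For $\eta>0$, take
$$H=\begin{bmatrix}I_k&0\\I_k&I_k\end{bmatrix},\qquad A=\eta\begin{bmatrix}0&0\\I_k&0\end{bmatrix},\qquad B=-A^*,\qquad\varepsilon=\tfrac34 .$$
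Then $\nabla H=AH-HA=0$. The singular values are $(\sqrt5\pm1)/2$, so $d=k$.

For any solution of $(1a)$ and $(1b)$, the blocks $\hat H_{11}$ and $\hat H_{22}$ are within $\frac34$ of $I$, hence invertible. Since $\hat H$ has rank $k$, we have $\hat H_{22}=\hat H_{21}\hat H_{11}^{-1}\hat H_{12}$. So $\hat H_{12}$ is invertible as well, and
$$\nabla\hat H=\eta\begin{bmatrix}-\hat H_{12}&0\\\hat H_{11}-\hat H_{22}&\hat H_{12}\end{bmatrix}$$
has full rank $2k$, although $r=0$.

Here $\kappa=2k$, so the term $2\kappa$ in corollary 3.4 is optimal up to a factor 2. The operator $X\mapsto X-(I+A)X(I+A)^{-1}$ gives the same displacement ranks. Letting $\eta\to0$ shows that the constant 1 in corollary 3.4(ii) cannot be increased.

## 6. Conclusions

For accretive displacement operators, and for the equivalent ones in corollary 3.4, the minimal-rank 2-norm approximants of a matrix always include one whose error has no larger displacement rank than the matrix itself. If the accretive operators have no imaginary eigenvalues, the admissible shift data are described by a contractive parameter, and $d$ elementary Schur steps suffice to approach the optimal rank $d$ error.

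Two questions remain open. The first is whether admissible shifts can be found from the generators by a fast and numerically stable recursion, preferably one that can be updated as in [1]. The second is whether several displacement ranks can be preserved at once, for example those that define a quasiseparable matrix.

## A. Appendix: Proof of theorem 3.5

Evaluation at a pair satisfies the product rule $(\Phi\Psi)[\alpha,T]=\Phi[\Psi[\alpha,T],T]$. Moreover, $\Phi[\alpha,T]x=\Phi(\lambda)\alpha x$ whenever $Tx=\lambda x$. We use the tangential Nevanlinna–Pick theorem in the following form [19, chapter 18].

*Let $T$ have its spectrum in $\Pi$, and let $M$ solve $T^*M+MT=X_+^*X_+-X_-^*X_-$. Then $M>0$ if and only if $(X_+,T)$ is observable and there is a stable rational $S$ with $\|S\|_\infty<1$ and $S[X_+,T]=X_-$.*

Consider shift data with shifts in $\Pi$, and define $U,V,C$ by (4). The solution of $(8a)$ is $W=K\,\Gamma[\Lambda,T]$, so that $Y=\Gamma[\Lambda,T]$ and $Z=\Xi[\Lambda,T]$. Put $X_\pm=\Theta_\pm[\Lambda,T]$. Since
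$$2J=[I\;\;I]^*[I\;\;I]-[I\;\;-I]^*[I\;\;-I],$$
equations (9) and (10) give
$$T^*M+MT=X_+^*X_+-X_-^*X_- .\tag{17}$$
Thus the matrix $M$ of lemma 3.1 is a Pick matrix. By the product rule, we also have
$$X_--S[X_+,T]=\begin{bmatrix}\Phi_1[\alpha,T_1]&\Phi_2[\beta,T_2]\end{bmatrix}.\tag{18}$$
We now prove the two directions of the theorem separately.

PROPOSITION A.1. *Under the conditions of theorem 3.5, let $S$ be stable and rational with $\|S\|_\infty<1$. Then $\det\Phi_1$ and $\det\Phi_2$ each have $d$ zeros in $\Pi$, and the null pairs of $\Phi_1,\Phi_2$ are admissible.*

*Proof.* We first count the zeros. For imaginary $\lambda$, apply (9) with $W=(\mathcal A+\lambda I)^{-1}\mathcal G$, $T=\lambda I$ and $\Lambda=I$. This gives
$$\Theta_+(\lambda)^*\Theta_+(\lambda)-\Theta_-(\lambda)^*\Theta_-(\lambda)=J,$$
and by continuity the identity holds at infinity too.

Let $w\ne0$ be of the form $\left[\begin{smallmatrix}a\\0\end{smallmatrix}\right]$ or $\left[\begin{smallmatrix}0\\b\end{smallmatrix}\right]$. Then $w^*Jw=0$, so $\|\Theta_+w\|=\|\Theta_-w\|$. This common value is nonzero because $Jw\ne0$. Hence $(\Theta_--S\Theta_+)w\ne0$. Thus $\Phi_1$ and $\Phi_2$ are invertible on the imaginary axis and at infinity. The same is true with $\tau S$ in place of $S$, for $0\le\tau\le1$. By the argument principle, it suffices to count the zeros for $S=0$.

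In that case,
$$
\begin{aligned}
\sqrt2\,\Phi_1&=I-(F^*N-G^*K_1^{-1})(A+\lambda I)^{-1}G,\\
-\sqrt2\,\Phi_2&=I-(G^*N^*-F^*K_2^{-1})(B+\lambda I)^{-1}F .
\end{aligned}
$$
The determinants of the right-hand sides are
$$\frac{\det(\tilde A+\lambda I)}{\det(A+\lambda I)}\qquad\text{and}\qquad\frac{\det(\tilde B+\lambda I)}{\det(B+\lambda I)} .$$
They do not vanish on the imaginary axis, so $\tilde A$ and $\tilde B$ have no imaginary eigenvalues. By lemma 2.1, each has exactly $d$ eigenvalues in the left half-plane. The denominators have no zeros in $\Pi$, so each determinant has $d$ zeros there.

Now let $S$ be general again, and take the null pairs as shift data. By (18), $X_-=S[X_+,T]$. To show that $(X_+,T)$ is observable, suppose that $Tx=\lambda x$ with $\lambda\in\Pi$, and that $X_+x=0$. Then $X_-x=S(\lambda)X_+x=0$. With $w=\Lambda x$ and $y=\Gamma(\lambda)w$, these two equations say that $Dy=0$ and $\mathcal G^*y=Jw$. Applying (7) to $y$ gives
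$$\mathcal AKy+K\mathcal A^*y=\mathcal Gw=(\mathcal A+\lambda I)Ky ,$$
so that $\mathcal A^*y=\lambda y$. Therefore $0=y^*Dy=2\operatorname{Re}\lambda\,\|y\|^2$. It follows that $y=0$ and hence $w=0$. Since null pairs are observable, $x=0$.

By (17) and the Nevanlinna–Pick theorem, $M>0$. Its diagonal blocks are $-U^*K_1^{-1}U$ and $-V^*K_2^{-1}V$, so $U$ and $V$ have full column rank. Lemma 3.1 shows that the data are admissible. □

PROPOSITION A.2. *Under the conditions of theorem 3.5, any admissible shift data are null pairs of $\Phi_1,\Phi_2$ for some stable rational $S$ with $\|S\|_\infty<1$.*

*Proof.* An approximant with error less than 1 has rank at least $d$, so $U$ and $V$ have full column rank. By lemma 3.1, $M>0$. By (17) and the Nevanlinna–Pick theorem, there is a stable rational $S$ with $\|S\|_\infty<1$ and $S[X_+,T]=X_-$. Equation (18) gives $\Phi_1[\alpha,T_1]=0$ and $\Phi_2[\beta,T_2]=0$.

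Suppose that $T_1x=\lambda x$ with $\lambda\in\Pi$, and that $\alpha x=0$. Then (4) gives $(A+\lambda I)Ux=0$, so $x=0$. Hence $(\alpha,T_1)$ is observable, and the same argument applies to $(\beta,T_2)$. Both pairs have order $d$, which by proposition A.1 is the number of zeros of each determinant in $\Pi$. They are therefore null pairs. □
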